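\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{hyperref}

\newtheorem{hypothesis}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\title{Generalization of SGD with Data-Dependent Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much multi-pass stochastic gradient descent (SGD) can overfit when its step sizes are chosen by looking at the training set. With $n$ examples and smooth convex losses, steps that are fixed in advance, sum to $\sqrt n$, and have squares summing to at most $1$ give excess risk $O(n^{-1/2})$ in every dimension. We prove that for data-dependent steps under the same constraints the worst-case excess risk is $n^{-1/4}$, up to logarithmic factors. The rate $n^{-1/2}$ is recovered, up to logarithmic factors, by all monotone or unimodal data-dependent schedules, including delayed AdaGrad-Norm.
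\end{abstract}

\section{Introduction}

The step size of SGD is rarely chosen without looking at the data. It is lowered when the training loss stalls, normalized by past gradients, or selected after trial runs. Generalization theory mostly leaves this out. In stochastic convex optimization, uniform convergence fails in high dimension~\cite{SSSS,Feldman}, and dimension-free guarantees for multi-pass SGD rest on algorithmic stability~\cite{BE,HRS}. The stability argument compares two runs on neighboring training sets, and it needs both runs to use the same steps.

Does a guarantee that holds for every fixed schedule survive when the schedule is a function of the training set? On each training set, such an algorithm coincides with one that is stable and statistically optimal. Which one it coincides with, however, may change when a single example changes. Hardt, Recht and Singer~\cite{HRS} list a related question, the effect of selecting parameters by training performance, among their open directions. To our knowledge, neither a general upper bound nor a separation from fixed schedules was known.

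We show that the guarantee does not survive, and we find the exact polynomial loss. The cause is the sampling noise of SGD. A schedule can modulate this noise to write a message into the iterate, and a smooth convex loss can store the message and use it to recognize the training set. The number of bits that can be written at a given precision is limited, and this yields a matching upper bound.

Our contributions are the following. \textbf{1)} We determine the worst-case excess risk of data-dependent schedules whose steps sum to $\sqrt n$ and whose squared steps sum to at most $V=n^{-a}$, $0\le a<1/2$. Up to logarithms it is $\sqrt V\,n^{-1/4}$ (Section~\ref{sec:def}). \textbf{2)} We prove the upper bound through a transfer principle that combines stability with compression. The same principle gives the optimal rate, up to logarithms, for unimodal schedules (Section~\ref{sec:transfer}). \textbf{3)} We construct a loss and a schedule that attain the worst case. The schedule is computed before training starts, and all its steps tend to zero with $n$ (Section~\ref{sec:lower}).

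\section{Notations and Background}

Let $S=(z_1,\dots,z_n)$, $n\ge4$, be an i.i.d.\ sample from a distribution $P$, and let $f(w,z)$ be a loss with $w\in\R^d$. We write $F(w)=\E f(w,z)$ and $F_S(w)=\frac1n\sum_if(w,z_i)$. The dimension $d$ is arbitrary, and $\lesssim$ hides universal constants. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Starting from a fixed $w_0$, SGD draws independent uniform indices $i_t\in\{1,\dots,n\}$ and sets
\[
w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\nabla f(w_t,z_{i_t}),\qquad 0\le t<T.
\]
We call $\tau_t=\sum_{s<t}\eta_s$ the \emph{time} of step $t$. The output is $\bar w=\sum_t\eta_tw_t/\tau_T$.

\begin{hypothesis}\label{hyp}
Each $f(\cdot,z)$ is convex, $1$-Lipschitz and $1$-smooth, and $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le1$.
\end{hypothesis}

A convex $1$-smooth function $h$ satisfies $\langle\nabla h(v)-\nabla h(w),v-w\rangle\ge\|\nabla h(v)-\nabla h(w)\|^2$ (cocoercivity). Gradient steps of size at most $2$ are therefore nonexpansive. For deterministic steps this bounds the expected generalization gap by $2\tau_T/n$~\cite{HRS}. Together with the optimization error, it gives
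\[
\E F(\bar w)-F(w^*)\le\frac{1+\sum_t\eta_t^2}{2\tau_T}+\frac{2\tau_T}{n}.
\]
The standard tuning $\tau_T=\sqrt n$, $\sum_t\eta_t^2\le1$ thus attains the minimax rate $n^{-1/2}$ for any number of passes.

Later analyses~\cite{KL,LY,BFGT} weaken the assumptions on the loss but keep the steps independent of the sample. Online-to-batch conversion~\cite{CCG} allows adaptive steps in a single pass, provided the rule sees only past examples. Nguyen et al.~\cite{NPRP} study the stability of particular adaptive optimizers. The closest general tools are hypothesis set stability~\cite{Foster} and random set stability~\cite{Tuci}. In~\cite{Tuci} a block of $m$ examples is held out, at a cost of $m$ times the stability parameter plus a Rademacher complexity on $m$ points. The stability parameter is of order $n^{-1/2}$ here, so even a complexity of order $m^{-1/2}$ would give only $n^{-1/6}$. We also hold out a block, but we use a different block size for each level of the loss.

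On the negative side, gradient methods can overfit on \emph{nonsmooth} losses, through constructions in which the iterate comes to identify the training set~\cite{AKL,SSK}. On smooth losses, accelerated gradient descent is exponentially unstable~\cite{AK}. In our construction every update is nonexpansive, so any instability must come from the choice of the schedule.

\section{Data-Dependent Schedules and Their Worst-Case Risk}\label{sec:def}

We keep the standard tuning and drop the independence from the data.

\begin{definition}(Schedule).
A schedule is a sequence $\eta_0,\dots,\eta_{T-1}\in[0,1]$ with $\sum_t\eta_t=\sqrt n$, where $\eta_t$ is a measurable function of $S$, of $i_0,\dots,i_{t-1}$ and of an independent random seed. It has energy at most $V$ if $\sum_t\eta_t^2\le V$ always holds. It is offline if it depends on $S$ only.
\end{definition}

We exclude dependence on the current index $i_t$. Such a rule could discard examples, and SGD would no longer minimize $F_S$. By the Cauchy--Schwarz inequality, energy $V$ requires $T\ge n/V$, that is, at least $1/V$ passes.

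\begin{theorem}\label{th:upper}
Under Assumption~\ref{hyp}, every schedule with energy at most $V\in[n^{-1/2},1]$ satisfies
\[
\E F(\bar w)-F(w^*)\lesssim\sqrt V\,n^{-1/4}\log^4T.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Fix $a\in[0,1/2)$ and let $V=n^{-a}$. For all large $n$ there are a problem satisfying Assumption~\ref{hyp} and an offline schedule with energy at most $V$, steps at most $n^{-1/4}$ and $T\le2n\log^2n/V$, such that with probability $1-o(1)$
\[
\min\{F(\bar w),F(w_T)\}-F(w^*)\gtrsim\sqrt V\,n^{-1/4}/\log^5n.
\]
\end{theorem}

With polylogarithmically many passes, the worst case is thus $n^{-1/4}$ up to logarithms. Shrinking the steps removes the polynomial loss only at about $\sqrt n$ passes. A mild restriction on the shape of the schedule removes it for any number of passes.

\begin{definition}(Regular schedule).
A schedule is regular if each of its realizations is either unimodal (nondecreasing, then nonincreasing) or changes value at most $\sqrt n$ times.
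\end{definition}

\begin{theorem}\label{th:regular}
Under Assumption~\ref{hyp}, every regular schedule with $\E\sum_t\eta_t^2\|g_t\|^2\le1$ satisfies
\[
\E F(\bar w)-F(w^*)\lesssim n^{-1/2}\log^4T.
\]
\end{theorem}

\textbf{Example:} Theorem~\ref{th:regular} covers a warm-up followed by any data-driven decay, if the energy is at most $1$. It also covers delayed AdaGrad-Norm~\cite{LO}. Let $T\ge2n\log(1+T)$ and
\[
\eta_t=\sqrt{n/T}\,\Big(1+\sum_{s<t}\|g_s\|^2\Big)^{-1/2}.
\]
Each step is at least $\sqrt n/T$, so time $\sqrt n$ is reached. We shorten the step that reaches it and set later steps to zero. The schedule is nonincreasing, and $\sum_t\eta_t^2\|g_t\|^2\le2(n/T)\log(1+T)\le1$.

\section{Transfer of Risk Bounds}\label{sec:transfer}

\textbf{Notation.} Let $r(w,z)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle\ge0$, and let $r_S(w)$ be its average over $S$. Its mean under $P$ is $F(w)-F(w^*)$. Optimization makes $r_S$ small, and we want to carry this over to $P$.

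\begin{definition}\label{def:block}(Block description).
A random point $w$ has block descriptions of length $H$ if, for every $1\le m\le n/2$, one can define on an extension of the probability space
\begin{enumerate}
\item a uniform $m$-element subset $B$ of $\{1,\dots,n\}$, independent of $(S,w)$,
\item a set $\C$ of at most $e^H$ points which, given $B$, is independent of $(z_i)_{i\in B}$,
\item a point $\hat w_m\in\C$ with $\E\|\hat w_m-w\|^2\lesssim(m+H)/n$.
\end{enumerate}
\end{definition}

The choice of $\hat w_m$ within $\C$ may depend on all of $S$. The next proof uses the union bound of sample compression~\cite{LW}, and the self-bounding property of smooth losses as in~\cite{SST}.

\begin{proposition}\label{prop:transfer}
Suppose $w$ has block descriptions of length $H\ge\log n$, that $\|w-w^*\|\le2\sqrt n$, and that $\E\|w-w^*\|^2\lesssim1$. Then
\[
\E F(w)-F(w^*)\lesssim\E\,r_S(w)+\frac{H\log^2n}{n}.
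\]
\end{proposition}

\bpf
Since $r(\cdot,z)$ is nonnegative and $1$-smooth, $\|\nabla r\|^2\le2r$. Hence $\phi_v(z)=\sqrt{2r(v,z)}$ is $1$-Lipschitz in $v$, and $\phi_v\le\|v-w^*\|$. Let $P_S$ and $P_B$ be the empirical measures of $S$ and of the block. Let $m$ run over the powers of two in $[H,n/2]$, and put
\[
\Lambda=1+\|w-w^*\|^2+\sum_m\frac nm\,\E\big[\|\hat w_m-w\|^2\mid S,w\big],
\qquad\text{so that}\qquad\E\Lambda\lesssim\log n.
\]
For each $m$, the multiplicative Chernoff bound and a union bound show that, with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:chernoff}
P(\phi_v>s)\le2P_B(\phi_v>s)+48H/m
\end{equation}
for all $v\in\C$ and all powers of two $s\in[n^{-1/2},4\sqrt n]$. By Markov's inequality, outside an event of probability $O(n^{-3}\log n)$ the pair $(S,w)$ is such that, for each $m$, \eqref{eq:chernoff} holds with conditional probability at least $3/4$. The exceptional event contributes $O(1/n)$, because $\phi_w^2\le4n$.

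Fix a pair $(S,w)$ outside that event. Let $s$ be a power of two with $8\Lambda H/n\le s^2\le\|w-w^*\|^2$, and choose a power of two $m$ with $ns^2/(8\Lambda)<m\le ns^2/(4\Lambda)$. Then $H\le m\le n/4$. By Markov's inequality, each of the events
\[
\|\hat w_m-w\|\le s,\qquad P_B(\phi_w>s)\le4P_S(\phi_w>s)
\]
has conditional probability at least $3/4$. Some outcome therefore satisfies both of them and \eqref{eq:chernoff}. For that outcome,
\[
P(\phi_w>3s)\le P(\phi_{\hat w_m}>2s)\le2P_B(\phi_w>s)+\frac{48H}m\le8P_S(\phi_w>s)+\frac{384\Lambda H}{ns^2}.
\]
The two ends of this chain depend only on $(S,w)$. There are $O(\log n)$ admissible values of $s$, and pointwise
\[
\phi_w^2\lesssim\frac{\Lambda H}n+\sum_ss^2\mathbf 1\{\phi_w>3s\},\qquad\sum_ss^2\mathbf 1\{\phi_w>s\}\le\tfrac43\phi_w^2.
\]
Thus $P\phi_w^2\lesssim P_S\phi_w^2+\Lambda H\log n/n$. Taking expectations ends the proof.
\epf

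\textbf{Block descriptions of SGD.} We need three lemmas, proved in Appendices~\ref{app:a} and~\ref{app:b}. In all three, the steps are allowed to sum to less than $\sqrt n$. The first collects optimization bounds.

\begin{lemma}\label{lem:opt}
Let $G$ and $r_G$ be the averages of $f$ and $r$ over a set of at least $n/2$ indices chosen independently of $S$. Run SGD with steps determined by $S$, this set and the past, and with indices that are conditionally uniform on this set. If $\tau_T\le\sqrt n$ and $\E\sum_t\eta_t^2\|g_t\|^2\le V\le1$, then
\begin{gather*}
\E\|w_T-w^*\|^2+\E\sum_t\eta_t\big(r_G(w_t)+\|\nabla G(w_t)\|^2\big)\lesssim1,\\
\E\sum_t\eta_t\tau_{t+1}\|\nabla G(w_t)\|^2\lesssim1+\sqrt n\,V.
\end{gather*}
\end{lemma}

Let $B$ be a uniform block of size $m\le n/2$, independent of $S$ and of the run. Put $j_t=i_t$ if $i_t\notin B$, and otherwise draw $j_t$ uniformly from the complement $B^c$. Given $B$, the $j_t$ are i.i.d.\ uniform on $B^c$ and independent of $S$. Define
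\begin{equation}\label{eq:prime}
w'_0=w_0,\qquad w'_{t+1}=w'_t-\eta'_t\nabla f(w'_t,z_{j_t}),
\end{equation}
where $\eta'_t\in[0,\eta_t]$ is a function of the step $\eta_t$ \emph{of the original run}.

\begin{lemma}\label{lem:block}
If $\E\sum_t\eta_t^2\|g_t\|^2\le1$ and $(\eta_t-\eta'_t)^2\le\eta_t(\eta_t+2/T)/n$ for all $t$, then
$\E\|w'_T-w_T\|^2\lesssim m/n+n^{-1/2}$.
\end{lemma}

The point $w'_T$ still depends on the block through the steps. The third lemma compresses this dependence.

\begin{lemma}\label{lem:compress}
Suppose that $\eta'_t=\eta_t$, that $T\ge n$, and that the energy is at most $V\in[n^{-1/2},1]$. There are a set $\C$, independent of $(z_i)_{i\in B}$ given $B$, and a point $\hat w\in\C$ such that
\[
\log|\C|\lesssim\sqrt V\,n^{3/4}\log^2T,\qquad\E\|\hat w-w'_T\|^2\lesssim\sqrt V\,n^{-1/4}.
\]
\end{lemma}

\noindent{\sc Proof of Theorems~\ref{th:upper} and~\ref{th:regular}} :
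Add to the seed a uniform time $\tau^*\in[0,\sqrt n)$, and replace $\eta_t$ by $\eta_t\mathbf 1\{\tau_{t+1}\le\tau^*\}$. Let $w$ be the last iterate of this truncated run. Given the original run, $w$ is the iterate of index $t$ with probability $\eta_t/\sqrt n$. Convexity gives $\E F(\bar w)\le\E F(w)$. Lemma~\ref{lem:opt}, applied to the original and to the truncated run, gives $\E r_S(w)\lesssim n^{-1/2}$ and $\E\|w-w^*\|^2\lesssim1$. Also $\|w-w^*\|\le1+\sqrt n$ and $\log n\le2\log T$. By Proposition~\ref{prop:transfer}, it remains to find block descriptions of $w$.

For Theorem~\ref{th:upper}, Lemmas~\ref{lem:block} and~\ref{lem:compress} provide them with $H$ of order $\sqrt V\,n^{3/4}\log^2T$.

For Theorem~\ref{th:regular}, consider the grid made of $0$ and of the powers of $1-n^{-1/2}$ in $[1/(nT),1]$. Let $\eta'_t$ be $\eta_t$ rounded down to this grid. The condition of Lemma~\ref{lem:block} then holds. The grid has $O(\sqrt n\log T)$ points, so by regularity $(\eta'_t)$ changes value $O(\sqrt n\log T)$ times. It therefore lies in a fixed family of at most $e^H$ sequences, with $H$ of order $\sqrt n\log^2T$. Let $\C$ consist of the endpoints of \eqref{eq:prime} for all sequences in this family. This set depends only on $(j_t)$ and $(z_i)_{i\notin B}$, and it contains $w'_T$.
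\epf

\section{Case Study: A Schedule That Overfits}\label{sec:lower}

We now prove Theorem~\ref{th:lower}. The idea, ignoring logarithms, is as follows. Training sets that differ in $\kappa$ examples lead SGD to points at squared distance $\kappa/n$. To separate closer training sets by the same amount, the schedule writes a checksum of $\kappa$ bits. In each unit of time it can write $k^2$ bits, using $k$ moments and $k$ step sizes. Different checksums then lie at squared distance $V/k^2$. Balancing the two distances, with $\kappa=k^2\sqrt n$, gives $\sqrt V\,n^{-1/4}$.

\textbf{Notation.} In this section $n\to\infty$, and $O(\cdot)$ and $o(\cdot)$ may depend on $a$ only. Let $P$ be uniform on $\{1,\dots,N\}$, $N=n^4$, and let $\A$ be the family of its $n$-element subsets. With probability $1-o(1)$ the sample forms a set $A\in\A$. On other samples we use constant steps. Put $\ell=\log n$, $\mu=1/100$, $\lambda=\mu/\sqrt n$ and
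\[
\gamma=\sqrt V\,n^{-1/4},\quad\alpha=\gamma^{1/2}n^{-1/4},\quad\delta=\frac{\gamma^2}{\ell^2},\quad
k=\Big\lfloor\frac{\gamma^{1/2}n^{1/4}}\ell\Big\rfloor,\quad K=\Big\lfloor\frac{\sqrt n}{3\ell^2}\Big\rfloor,\quad M=Kk^2.
\]
Then $k$ grows polynomially in $n$, and
\begin{equation}\label{eq:scales}
\alpha k\le\gamma/\ell,\qquad\alpha/k\ge\ell/\sqrt n,\qquad\delta=o(n^{-1/2}),\qquad\gamma=o(1/k).
\end{equation}
Finally, let $\kappa=\lfloor M/(200\ell)\rfloor$ and $\Delta^2=\kappa/(17n)$. Note that $\Delta^2$ is of order $\gamma/\ell^5$.

\subsection{The Loss and the Schedule}

We start with an auxiliary loss. Its variable is $w=(\zeta,\xi,q)$ with $q=(c,u,x)$. Here $\zeta\in\R^N$ holds gates, $\xi\in\R^N$ is a buffer, $c\in\R$ is a clock, $u\in\R^N$ is an accumulator, and $x=(x_1,\dots,x_N)$ consists of memory cells $x_j\in\R^N$. Define the closed convex set
\[
\K=\{(\zeta,\xi,x):\ \|x_j-\xi\|+\zeta_j\le\gamma/4\ \text{ for all }j\},
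\]
the vectors $v_z$ by $\langle v_z,w\rangle=\zeta_z+\mu\xi_z+u_z$, and
\[
f^\circ(w,z)=\tfrac14\|\zeta\|^2+\tfrac\mu2\|\xi\|^2+\mu\dist\big((\zeta,\xi,x),\K\big)^2+\tfrac\lambda2\|q\|^2-\langle v_z,w\rangle.
\]
When $\zeta_j$ is large, the distance term couples the buffer to the cell $x_j$. An \emph{ideal run} is a run of SGD on $f^\circ$, started with $c=1$ and all other coordinates zero. Its clock $c_t=\prod_{s<t}(1-\lambda\eta_s)$ lies in $[0.99,1]$ and depends only on the steps.

The checksum is a greedy coloring, as in coding with side information~\cite{Wit}. By the Gilbert--Varshamov bound there are at least $e^{k/8}$ words in $\{0,1\}^k$ at pairwise Hamming distance at least $k/4$. From them we form $Kk$ disjoint alphabets, each of size at least $e^{k/10}$. A \emph{color} is a choice of one word from each alphabet. The fraction of colors that share at least half of their words with a given color is at most $2^{Kk}e^{-M/20}\le e^{-M/25}$. For each $A\in\A$, at most $n^{6\kappa}<e^{M/25}$ other sets $A'\in\A$ satisfy $|A\setminus A'|\le\kappa$. We can thus color $\A$ greedily so that
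\begin{equation}\label{eq:color}
0<|A\setminus A'|\le\kappa\quad\Longrightarrow\quad\text{the colors of $A$ and $A'$ share fewer than half of their words.}
\end{equation}

\begin{center}
\begin{tabular}{p{14cm}}
\hline\\[-0.8em]
\textbf{Algorithm 1} \ The schedule for a training set $A$\\
\hline\\[-0.6em]
1.\ \textbf{Phases:} Run $K$ phases. A phase ends when its duration first reaches $\ell^2$.\\[0.1cm]
2.\ \textbf{Gate step:} Each phase begins with one step of size $\gamma$. The example drawn at this step is the \emph{gate} of the phase.\\[0.1cm]
3.\ \textbf{Bursts:} For $b=1,\dots,k$, when the time within the phase first reaches $b/(2k)$, take the next word $\sigma$ of the color of $A$ and make $k$ consecutive \emph{signal steps}. The $i$-th has size $c_tL$, where $L=\alpha(1+(2i+\sigma_i)/k)$ is its \emph{level}.\\[0.1cm]
4.\ \textbf{Background:} All other steps have size $\delta$. After the last phase, continue with such steps until time $\sqrt n$, shortening the last one.\\[0.1cm]
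\hline
\end{tabular}
\end{center}

By \eqref{eq:scales}, a burst lasts at most $4\alpha k=o(1/k)$, so the bursts do not overlap. The phases end before time $\sqrt n/2$. The largest step is $\gamma$, and the energy is at most $K\gamma^2+16M\alpha^2+\delta\sqrt n=o(V)$. There are at most $\sqrt n/\delta+1\le2n\ell^2/V$ steps. We pad with zero steps to a common length $T$ and ignore the padding below.

\subsection{Separation of Training Sets}

Gate steps and signal steps are called \emph{large}. A signal step is \emph{clean} if its example is drawn at no other large step. A run on $A$ is \emph{good} if:
\begin{enumerate}
\item[(G1)] the $K$ gates are distinct;
\item[(G2)] at most $M/\ell$ signal steps are not clean;
\item[(G3)] no example is drawn more than $C_a$ times in any time interval of length $3\ell^2$;
\item[(G4)] for each $z\in A$, the background steps that draw $z$ have total size at least $n^{-1/2}/4$ before time $\sqrt n/2$, and at most $2n^{-1/2}$ overall.
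\end{enumerate}
For a suitable constant $C_a$, a run is good with probability $1-o(1)$. Indeed, (G1) fails with probability at most $K^2/n$. Markov's inequality gives (G2), since the expected number of unclean steps is at most $M(M+K)/n$. An interval in (G3) contains $O(\ell^4n^{1/2+a})$ steps and $a<1/2$, so a union bound applies. Chernoff's bound gives (G4), since the expected counts are at least $\ell^2/3$.

The next lemma describes what an ideal run stores. It is proved in Appendix~\ref{app:c}.

\begin{lemma}\label{lem:read}
In a good ideal run, $\|(\zeta,\xi,x)\|=o(1)$ throughout. Each burst can be assigned a stamp $s\in[\mu/5,1]$, with stamps in the same phase at least $\mu/(5k)$ apart, so that the following holds for $U=u/c$ and $X=x/c$ at all times from $\sqrt n/2$ on.
\begin{enumerate}
\item If $z$ is drawn at no large step, then $U_z=o(\alpha)$.
\item If $z$ is drawn at a clean signal step with level $L$, stamp $s$ and gate $j$, then
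\[
U_z=L+o(\alpha/k),\qquad X_{j,z}=\mu Ls+o(\alpha/k),\qquad X_{l,z}=o(\alpha)\ \text{ for }l\ne j.
\]
\end{enumerate}
\end{lemma}

Let $\Q_A$ be the set of values taken by $q$, from time $\sqrt n/2$ on, in good ideal runs on $A$.

\begin{proposition}\label{prop:sep}
For large $n$ and $A\ne A'$, the sets $\Q_A$ and $\Q_{A'}$ are at distance at least $\Delta$.
\end{proposition}

\bpf
Suppose that $q\in\Q_A$ and $q'\in\Q_{A'}$ satisfy $\|q-q'\|<\Delta$. Fix good runs producing them, and mark the quantities of the second run with primes. For $z\in A\setminus A'$, (G4) gives $u_z\ge0.99\,n^{-1/2}/4$, while $u'_z=0$. Hence $|A\setminus A'|\le17n\Delta^2=\kappa$.

To each clean signal step of the first run, with example $z$ and gate $j$, attach the coordinates $u_z$ and $x_{j,z}$. The restriction of $q$ to all these coordinates has squared norm $O(M\alpha^2)=O(1)$, and $|c-c'|<\Delta$. So $q/c$ and $q'/c'$ are at distance $O(\Delta)$ on these coordinates. Therefore, for all but $O(n\Delta^2)=o(M)$ of these steps,
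\[
|U_z-U'_z|+|X_{j,z}-X'_{j,z}|\le n^{-1/2}=o(\alpha/k).
\]
For such a step $U'_z\ge\alpha/2$, so $z$ is drawn at a large step of the second run. After we discard at most $M/\ell+K=o(M)$ more examples, that step is a clean signal step. Call the remaining steps of the first run \emph{matched}. There are $M-o(M)$ of them.

Consider a matched step with level $L$, stamp $s$ and gate $j$, and apply Lemma~\ref{lem:read} to both runs. Distinct levels are at least $\alpha/k$ apart, so its partner in the second run has level $L$. It thus has the same position $i$ in its burst and the same bit $\sigma_i$. Since $X'_{j,z}$ is of order $\alpha$, the partner has gate $j$, and its stamp is $s+o(1/k)$. By (G1) and the spacing of stamps, at most one burst of the second run has this gate and such a stamp. All matched steps of one burst therefore have their partners in a single burst.

In all but $o(Kk)$ bursts of the first run, more than $3k/4$ steps are matched. The word of such a burst agrees in more than $3k/4$ positions with a word of the second run, so the two words are equal. As the alphabets are disjoint, the colors of $A$ and $A'$ share more than half of their words. This contradicts \eqref{eq:color}.
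\epf

\subsection{From Separation to Overfitting}

We use the interpolation theorem of Taylor, Hendrickx and Glineur~\cite{THG}. Given finitely many triples $(p_i,h_i,b_i)$, there is a convex $\beta$-smooth function with value $b_i$ and gradient $h_i$ at each $p_i$ if and only if
\[
b_i\ge b_j+\langle h_j,p_i-p_j\rangle+\|h_i-h_j\|^2/(2\beta)\qquad\text{for all }i,j.
\]

\noindent{\sc Proof of Theorem~\ref{th:lower}} :
Define a map $\psi$ with values in $\R^{\A}$ by $\psi_A(q)=(\Delta/2-\dist(q,\Q_A))_+$. By Proposition~\ref{prop:sep}, at most one coordinate of $\psi(q)$ is nonzero. If $\psi_A(q)$ and $\psi_{A'}(q')$ are positive and $A\ne A'$, their sum is at most $\|q-q'\|$. So $\psi$ is $1$-Lipschitz. Also $\psi(0)=0$, because $c\ge0.99$ on each $\Q_A$.

Let $\Q$ be the finite set consisting of $0$ and of all values of $q$ in all ideal runs. The interpolation theorem gives a convex $2$-smooth function $\Psi(q,y)$, $y\in\R^\A$, with
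\[
\Psi(q,0)=\tfrac12\|q\|^2,\qquad\nabla\Psi(q,0)=(q,-\psi(q))\qquad\text{for }q\in\Q.
\]
Indeed, its condition reads $\frac12\|q-q'\|^2\ge\frac14(\|q-q'\|^2+\|\psi(q)-\psi(q')\|^2)$. Since the value and the gradient vanish at the origin, $\Psi\ge0$. In the spirit of~\cite{SSSS,Feldman}, we penalize the direction $y_A$ only on examples outside $A$. With $\bar v=\E v_z$, let
\[
f((w,y),z)=f^\circ(w,z)-\tfrac\lambda2\|q\|^2+\lambda\Psi(q,y)+\tfrac14\sum_{A\not\ni z}y_A^2+\langle\bar v,w\rangle.
\]
This loss is convex, and its smoothness constant is at most $\frac12+2\mu+2\lambda\le1$. Its linear part has mean zero, and its other terms are nonnegative and vanish at the origin. So the origin minimizes $F$, with $F(0)=0$, and
\begin{equation}\label{eq:risk}
F(w,y)\ge\tfrac14(1-n/N)\,y_A^2\qquad\text{for every }A\in\A.
\end{equation}

Fix $A$ and a good sequence of draws. Let $w_t^\circ$ be the ideal run, and let $(w_t,y_t)$ be the run on $f$ started at $(w_0^\circ,0)$. Both use the same steps, because the schedule is offline. At $(w_t^\circ,0)$ the gradient of $f$ differs from $(\nabla f^\circ,0)$ by $(\bar v,-\lambda\psi(q_t^\circ))$, and $\|\bar v\|\le2n^{-2}$. Gradient steps on $f$ are nonexpansive, so
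\[
\|(w_t,y_t)-(w_t^\circ,0)\|\le\sqrt n\,(\lambda\Delta/2+\|\bar v\|)\le\mu\Delta.
\]
For $z\in A$, the coordinate $y_A$ enters $f(\cdot,z)$ only through $\Psi$. Since $\Psi$ is $2$-smooth,
\[
y_{t+1,A}\ge y_{t,A}+\lambda\eta_t\big(\psi_A(q_t^\circ)-2\mu\Delta\big).
\]
Here $\psi_A(q_t^\circ)\ge0$ always, and $\psi_A(q_t^\circ)=\Delta/2$ once $\tau_t\ge\sqrt n/2$. Hence
\[
y_{t,A}\ge\lambda\Delta\big[\tfrac12(\tau_t-\sqrt n/2-\gamma)_+-2\mu\tau_t\big].
\]
The weighted average of the right side is $\mu\Delta(1/16-\mu+o(1))$, and its final value is $\mu\Delta(1/4-2\mu+o(1))$. Both exceed $\mu\Delta/20$. By \eqref{eq:risk}, the excess risk of both outputs is at least a constant times $\Delta^2$, which is of order $\sqrt V\,n^{-1/4}/\ell^5$.

It remains to make the loss Lipschitz. At the origin and on the convex hull of a good run, we have $\|(\zeta,\xi,x,y)\|=o(1)$ and $\|q\|\le2\sqrt n$. So $\|\nabla f(\cdot,z)\|\le4$ there, for every $z$. Let $\tilde f(\cdot,z)$ be the infimal convolution of $f(\cdot,z)$ with $4\|\cdot\|$. Its conjugate is that of $f(\cdot,z)$ restricted to the ball of radius $4$. It is thus convex, $1$-smooth and $4$-Lipschitz, and it has the same values and gradients as $f$ at those points. Finally, $\tilde f(4\,\cdot,z)/16$, with the initial point divided by $4$, satisfies Assumption~\ref{hyp}. Under the same steps, its iterates are divided by $4$ and its excess risk by $16$.
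\epf

\section{Conclusion}

Under the standard tuning, letting the step sizes of SGD depend on the data changes the worst-case excess risk on smooth convex problems from $n^{-1/2}$ to $n^{-1/4}$, up to logarithms. The loss requires an irregular schedule, since unimodal schedules and schedules with at most $\sqrt n$ changes keep the optimal rate up to logarithms.

Our lower bound uses exponential dimension and a schedule designed to overfit, and we have not optimized the logarithmic factors. It remains to find the smallest dimension in which the loss occurs, and to treat projected SGD and other values of the total time.

\appendix

\section{Proofs of Lemmas~\ref{lem:opt} and~\ref{lem:block}}\label{app:a}

We write $\E_t$ for the expectation given $S$, $B$, the seed and all draws made before step $t$. We use a standard supermartingale inequality. Suppose that $Y_t,a_t,b_t,b'_t$ are nonnegative and adapted, that $\sum_ta_t\le A$ always holds, and that $\E_tY_{t+1}\le(1+a_t)Y_t-b_t+b'_t$. Then
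\begin{equation}\label{eq:gronwall}
\E Y_T+\E\sum_tb_t\le e^A\Big(\E Y_0+\E\sum_tb'_t\Big).
\end{equation}
To see this, multiply the recursion by $\prod_{s\le t}(1+a_s)^{-1}\in[e^{-A},1]$ and sum.

\medskip
\noindent{\sc Proof of Lemma~\ref{lem:opt}} :
Let $D_t=\|w_t-w^*\|$, $\Gamma_t=G(w_t)-G(w^*)$ and $\epsilon=\|\nabla G(w^*)\|$. Then $\E\epsilon^2\le2/n$ and $\Gamma_t\ge r_G(w_t)-\epsilon D_t$. By convexity,
\begin{align*}
\E_tD_{t+1}^2&\le D_t^2-2\eta_t\Gamma_t+\eta_t^2\E_t\|g_t\|^2\\
&\le(1+\eta_t/\sqrt n)D_t^2-2\eta_tr_G(w_t)+\sqrt n\,\eta_t\epsilon^2+\eta_t^2\E_t\|g_t\|^2.
\end{align*}
The first claim follows from \eqref{eq:gronwall} and $\|\nabla G\|^2\le2\epsilon^2+4r_G$. Summing the first line also gives $\E\sum_t\eta_t\Gamma_t\le1$. Next, smoothness yields
\[
\E_t[\tau_{t+1}\Gamma_{t+1}]\le\tau_t\Gamma_t+\eta_t\Gamma_t-\eta_t\tau_{t+1}\|\nabla G(w_t)\|^2+\tfrac12\sqrt n\,\eta_t^2\E_t\|g_t\|^2.
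\]
Sum over $t$ and use $-\E[\tau_T\Gamma_T]\le\sqrt n\,\E[\epsilon D_T]\lesssim1$ to get the second claim.
\epf

\noindent{\sc Proof of Lemma~\ref{lem:block}} :
Let $G$ be the average loss over $B^c$. Put $d_t=w'_t-w_t$ and
\[
h_t=\nabla f(w'_t,z_{j_t})-\nabla f(w_t,z_{j_t}),\qquad
p_t=(\eta_t-\eta'_t)g_t+\eta'_t\big(g_t-\nabla f(w_t,z_{j_t})\big).
\]
Then $d_{t+1}=d_t-\eta'_th_t+p_t$. Since $\langle d_t,h_t\rangle\ge\|h_t\|^2$ and $\eta'_t\le1$, we have $\|d_{t+1}\|^2\le\|d_t\|^2+2\langle d_t,p_t\rangle+2\|p_t\|^2$. Hence, omitting zero steps,
\[
\E_t\|d_{t+1}\|^2\le\Big(1+\frac{\eta_t}{\sqrt n}\Big)\|d_t\|^2+\frac{\sqrt n}{\eta_t}\|\E_tp_t\|^2+2\E_t\|p_t\|^2.
\]
Here $\E_tp_t=(\eta_t-\eta'_t)\nabla F_S(w_t)+\eta'_t\nabla(F_S-G)(w_t)$. The block is independent of $S$ and of the original run. The variance formula for sampling without replacement therefore bounds the mean over $B$ of $\|\nabla(F_S-G)(w_t)\|^2$ by $4m/n^2$. With Lemma~\ref{lem:opt}, we obtain
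\[
\E\sum_t\frac{\sqrt n}{\eta_t}\|\E_tp_t\|^2\le\frac2{\sqrt n}\,\E\sum_t\Big(\eta_t+\frac2T\Big)\|\nabla F_S(w_t)\|^2+\frac{8m}n\lesssim\frac1{\sqrt n}+\frac mn.
\]
The second term of $p_t$ vanishes unless $i_t\in B$. This event has probability $m/n$. Given it, each of $i_t$ and $j_t$ is uniform on $\{1,\dots,n\}$ after averaging over $B$. So
\[
\E\sum_t\|p_t\|^2\le2\,\E\sum_t(\eta_t-\eta'_t)^2+\frac{8m}n\,\E\sum_t\eta_t^2\|g_t\|^2\lesssim\frac1{\sqrt n}+\frac mn.
\]
We conclude by \eqref{eq:gronwall}.
\epf

\section{Proof of Lemma~\ref{lem:compress}}\label{app:b}

We build a process $v_t$ that follows $w'_t$ but evaluates its stochastic gradients at an anchor $p_t$ that is rarely updated. Between two updates, the order of the steps does not matter. A correction at random moments removes the resulting bias. This device borrows from the randomized midpoint method~\cite{SL} and from loopless variance reduction~\cite{KHR}. Throughout, $G$ is the average loss over $B^c$.

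\medskip
\textbf{The process.} Let $\theta=\frac18n^{-1/8}V^{-1/4}\le\frac18$. Consider the grid made of $0$ and of $(1+\theta)^{-l}$, $0\le l\le J$, where $J$ is the least integer with $(1+\theta)^{-J}\le\theta/T$. Then $J\lesssim\theta^{-1}\log T$. Using fresh randomness, round $\eta_t$ without bias to one of its two neighbors in the grid, and call the result $\tilde\eta_t$. Its conditional variance satisfies $\sigma_t^2\le\theta^2(\eta_t^2+T^{-2})$. Hence
\begin{equation}\label{eq:round}
\sum_t\sigma_t^2\le2\theta^2V,\qquad\sum_t\E_t\tilde\eta_t^2\le2V.
\end{equation}
Let $\theta_t$ be the smallest number of the form $2^{-l}\theta$, $l\ge0$, that is at least $\theta(\max\{\tau_{t+1},1\}/\sqrt n)^{1/3}$, and let $\theta_T=\theta_{T-1}$. This sequence is nondecreasing and takes $O(\log n)$ values. Let $e_t\in\{0,1\}$ be a fresh coin with success probability $\pi_t=\min\{1,\tilde\eta_t/\theta_t\}$. Set $v_0=p_0=w_0$ and
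\[
v_{t+1}=v_t-\tilde\eta_t\nabla f(p_t,z_{j_t})-e_t\max\{\theta_t,\tilde\eta_t\}\big(\nabla G(v_t)-\nabla G(p_t)\big).
\]
We \emph{refresh} the anchor, setting $p_{t+1}=v_{t+1}$, if $e_t=1$ or $\theta_{t+1}\ne\theta_t$. Otherwise $p_{t+1}=p_t$. By construction, $\E_tv_{t+1}=v_t-\eta_t\nabla G(v_t)$.

\medskip
\textbf{The lag.} Let $\rho_t=\|v_t-p_t\|$. If $\pi_t=1$ then $\rho_{t+1}=0$, and otherwise $\tilde\eta_t=\theta_t\pi_t$. We need two bounds.

First, condition on $S$, $B$, the seed and all the indices $i_s,j_s$. This fixes all the steps $\eta_s$ and leaves the pairs $(\tilde\eta_s,e_s)$ independent. We have $\rho_{t+1}\le(1-e_t)(\rho_t+\tilde\eta_t)$, and
\[
(1-\pi)(\rho+\theta\pi)^2\le(1-\pi/2)\rho^2+2\pi\theta^2\qquad\text{for }\pi\in[0,1].
\]
By induction, the conditional mean of $\rho_t^2$ is at most $4\theta^2$. With \eqref{eq:round}, this gives
\begin{equation}\label{eq:lag1}
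\E\sum_t\rho_t^2\,\E_t\tilde\eta_t^2\le8\theta^2V.
\end{equation}

Second, suppose $\pi_t<1$ and average over $j_t$ and $e_t$ only. Since $\|\nabla G(p_t)\|\le\|\nabla G(v_t)\|+\rho_t$, the mean of $\rho_{t+1}^2$ is at most
\[
(1-\pi_t)\rho_t^2+2\theta_t\pi_t\rho_t\big(\|\nabla G(v_t)\|+\rho_t\big)+\tilde\eta_t^2.
\]
Using $\theta_t\le1/8$ and Young's inequality, we obtain in all cases
\begin{equation}\label{eq:lag2}
\E_t\rho_{t+1}^2\le\big(1-\tfrac12\E_t\pi_t\big)\rho_t^2+4\theta_t\eta_t\|\nabla G(v_t)\|^2+\E_t\tilde\eta_t^2.
\end{equation}

\medskip
\textbf{The error.} Let $d_t=v_t-w'_t$ and $h_t=\nabla G(v_t)-\nabla G(w'_t)$. The difference $d_t-d_{t+1}$ has conditional mean $\eta_th_t$, and $\langle d_t,h_t\rangle\ge\|h_t\|^2$. It is the sum of three terms:
\[
(\tilde\eta_t-\eta_t)\nabla f(p_t,z_{j_t}),\qquad
\eta_t\big(\nabla f(p_t,z_{j_t})-\nabla f(w'_t,z_{j_t})\big),
\]
and the correction. Their conditional second moments are at most $\sigma_t^2$, $2\eta_t^2(\|d_t\|^2+\rho_t^2)$ and $\E_t[\theta_t^2\pi_t+\tilde\eta_t^2]\rho_t^2$, respectively. Thus
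\[
\E_t\|d_{t+1}\|^2\le(1+6\eta_t^2)\|d_t\|^2-2\eta_t\|h_t\|^2+3\sigma_t^2+\big(3\theta_t^2\E_t\pi_t+9\E_t\tilde\eta_t^2\big)\rho_t^2.
\]
Put $Y_t=\|d_t\|^2+6\theta_t^2\rho_t^2$. The refresh rule ensures $\theta_{t+1}\rho_{t+1}=\theta_t\rho_{t+1}$. Add $6\theta_t^2$ times \eqref{eq:lag2} to the last display. The terms in $\E_t\pi_t$ cancel. We then use $\|\nabla G(v_t)\|^2\le2\|h_t\|^2+2\|\nabla G(w'_t)\|^2$ and $48\theta_t^3\le2$ to get
\[
\E_tY_{t+1}\le(1+6\eta_t^2)Y_t+3\sigma_t^2+(9\rho_t^2+6\theta^2)\E_t\tilde\eta_t^2+48\theta_t^3\eta_t\|\nabla G(w'_t)\|^2.
\]
We have $\theta_t^3\le8\theta^3(1+\tau_{t+1})/\sqrt n$ and $V\ge n^{-1/2}$. Lemma~\ref{lem:opt}, applied to $w'$, shows that the last term has expected sum $O(\theta^3V)$. By \eqref{eq:gronwall}, \eqref{eq:round} and \eqref{eq:lag1},
\[
\E\|v_T-w'_T\|^2\lesssim\theta^2V\le\sqrt V\,n^{-1/4}.
\]

\medskip
\textbf{The description.} For each grid value, list in order the indices $j_t$ of the steps at which $\tilde\eta_t$ takes that value. Extend the list to length $T$ with independent uniform draws from $B^c$, and call it a \emph{tape}. This is the reward-stack model used for bandits~\cite{LS}. The value $\tilde\eta_t$ is selected before $j_t$ is drawn, so each new entry is uniform given $S$, $B$ and all earlier entries. Given $B$, the tapes are therefore i.i.d.\ uniform and independent of $S$.

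Between two refreshes the anchor is constant, and $v_t$ is determined by the anchor and by how far each tape has been read. So $v_T$ is a function of the tapes, of $(z_i)_{i\notin B}$, and of the following message. For each refresh, the message lists the tape positions and $(\tilde\eta_t,e_t,\theta_t)$. It also lists the final tape positions. Each of these items takes $O(J\log T)$ bits.

We always have
\[
\sum_t\E_te_t\le\sum_t\frac{\eta_t}{\theta_t}\le\frac1\theta\int_0^{\sqrt n}\Big(\frac{\sqrt n}s\Big)^{1/3}ds=\frac{3\sqrt n}{2\theta}.
\]
Hence $\E\exp(\sum_te_t)\le\exp(3\sqrt n/\theta)$, and $\sum_te_t\le4\sqrt n/\theta$ except with probability $e^{-\sqrt n}$. Let $\hat w=v_T$ when this bound holds, and $\hat w=w_0$ otherwise. Since $\|w'_T-w_0\|\le\sqrt n$, this adds at most $ne^{-\sqrt n}$ to the mean squared error.

Let $\C$ consist of $w_0$ and of the points decoded from all messages with at most $4\sqrt n/\theta+O(\log n)$ refreshes. This set has the required independence and contains $\hat w$. Moreover $\log|\C|\lesssim\sqrt n\,\theta^{-2}\log^2T\lesssim\sqrt V\,n^{3/4}\log^2T$.
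\epf

\section{Proof of Lemma~\ref{lem:read}}\label{app:c}

Call the first five time units of a phase its \emph{window}. We show by induction on $t$ that:
\begin{itemize}
\item all coordinates are nonnegative;
\item $\|\xi\|\le\gamma/16$, and $\|x_l\|\le\gamma/16$ for all $l$;
\item $\zeta_l\le\gamma/8$ for all $l$, except for the gate $j$ of the current phase during its window.
\end{itemize}

\textbf{The updates.} Under these conditions, only the $j$-th constraint of $\K$ can be violated. Projecting onto that constraint moves $\xi$ and $x_j$ toward each other by equal amounts, at most to their midpoint, and lowers $\zeta_j$ by at most $\zeta_j$. The other constraints remain satisfied, so this is the projection onto $\K$. The midpoint is reached when $\zeta_j-\gamma/4\ge\|x_j-\xi\|/2$, and in particular when $\zeta_j\ge5\gamma/16$. Let $\mathbf e_t$ be the basis vector of the example drawn at step $t$. The updates are
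\begin{align*}
\zeta&\leftarrow(1-\eta_t/2)\zeta+\eta_t\mathbf e_t,&
\xi&\leftarrow(1-\mu\eta_t)\xi+\eta_t\omega_t(x_j-\xi)+\mu\eta_t\mathbf e_t,\\
u&\leftarrow(1-\lambda\eta_t)u+\eta_t\mathbf e_t,&
x_j&\leftarrow(1-\lambda\eta_t)x_j+\eta_t\omega_t(\xi-x_j),
\end{align*}
with a further decrease of $\zeta_j$ by at most $2\mu\eta_t\zeta_j$. The other cells are multiplied by $1-\lambda\eta_t$. The scalar $\omega_t$ lies in $[0,\mu]$. It is $0$ outside windows, and it equals $\mu$ when $\zeta_j\ge5\gamma/16$. These updates preserve nonnegativity.

\medskip
\textbf{The induction step.} In a time interval of length $1$, the squares of the non-gate steps sum to $O(k^2\alpha^2+\delta)=O(\gamma^2/\ell^2)$. By (G3), the sum of their vectors $\eta_t\mathbf e_t$ has norm $O(\gamma/\ell)$. Because $\zeta$ decays geometrically, these steps and the gate steps of earlier phases contribute $o(\gamma)$ to $\|\zeta\|$. At time $\tau$ after the current gate step, we thus have
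\[
\gamma e^{-0.6\tau}\le\zeta_j\le\gamma e^{-\tau/2}+o(\gamma).
\]
This proves the condition on $\zeta$, since $e^{-5/2}<1/8$. It also shows that $\omega_t=\mu$ from the end of the gate step until time $1$ of the phase.

Between windows, $\xi$ decays at rate $\mu$ for a time of at least $\ell^2-6$ and receives only background steps. At the start of a phase we therefore have $\|\xi\|=o(\gamma)$, and each coordinate of $\xi$ is $O(\delta)$ by (G3). At that moment $x_j=0$, by (G1). The terms in $\omega_t$ conserve $\xi+x_j$, so $\|\xi+x_j\|\le\mu\gamma+o(\gamma)$ during the window. Both vectors are nonnegative, so each obeys this bound. They continue to obey it afterwards, because of the decay. This completes the induction. At most $K$ cells are nonzero and $K\gamma^2=o(1)$, so $\|(\zeta,\xi,x)\|=o(1)$.

\medskip
\textbf{The stamps.} Fix a phase, and let $t_1$ be the first step after its window. Given the realized $\omega_t$, the recursion for $(\xi,x_j)$ is linear and is the same in every coordinate. Let $s_t$ and $h_t$ be the coefficients with which $\xi$ and $x_j$ at step $t$ enter $x_j$ at step $t_1$. Then $(s_{t_1},h_{t_1})=(0,1)$ and
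\begin{align*}
s_t&=(1-\mu\eta_t-\omega_t\eta_t)s_{t+1}+\omega_t\eta_th_{t+1},\\
h_t&=(1-\lambda\eta_t-\omega_t\eta_t)h_{t+1}+\omega_t\eta_ts_{t+1}.
\end{align*}
Throughout the window, $0\le s_t\le6\mu$ and $1-7\mu\le h_t\le1$. When $\omega_t=\mu$, it follows that
\[
s_t-s_{t+1}=\mu\eta_t(h_{t+1}-2s_{t+1})\in[\mu\eta_t/2,\ \mu\eta_t].
\]
Define the stamp of a burst as the value of $s_t$ at its first step. Burst $b$ starts at time $b/(2k)+O(\delta)\le1/2+o(1)$ of the phase. The stamps are therefore at least $\mu/5$, and at least $\mu/(5k)$ apart. Within a burst, $s_t$ varies by $O(\gamma)$.

\medskip
\textbf{The stored values.} By linearity and (G3), at step $t_1$ we have
\[
x_{j,z}=\mu\sum_t\eta_ts_{t+1}+O(\delta),
\]
where the sum is over the large steps of this phase that draw $z$. After $t_1$, the ratio $x_j/c$ is constant. A signal step has $\eta_t=c_tL$, and $c_t/c_{t_1}=1+O(\lambda)$. For a clean step this gives
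\[
X_{j,z}=\mu Ls+O(\alpha\gamma+\alpha\lambda+\delta),\qquad X_{l,z}=O(\delta)\ \text{ for }l\ne j.
\]
Finally, $U_z$ is the sum of $\eta_t/c_{t+1}$ over the steps so far that drew $z$. Background steps contribute $O(n^{-1/2})$ by (G4), and a signal step contributes $L(1+O(\lambda))$. By \eqref{eq:scales}, all these error terms are $o(\alpha/k)$, which proves both claims.
\epf

\end{document}
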